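# Adaptive learning of the dependence structure of rare events: a computational barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that at least one of $d$ risk factors is extreme is governed by the *stable tail dependence function* (STDF). The finite-sample bounds for its empirical version contain an unknown bias, so they leave open the choice of the number $k$ of extreme observations. Lepski's method makes this choice almost optimally, but its direct implementation takes time exponential in $d$. We show that, under standard complexity assumptions, no efficient method can replace it. The error is measured in the supremum norm, factors polynomial in $d$ and $\log n$ are ignored, and $d$ may grow as an arbitrarily small power of the sample size $n$. A polynomial-time rule for $k$ satisfying an oracle inequality exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. If one-way functions exist, the barrier extends to every polynomial-time estimator that returns a nonnegative measure from which one can sample. Under the respective assumptions, the worst-case rates of such procedures over the second-order classes are no better than those of a single deterministic choice $k=n^\kappa$. Individual values of the STDF, in contrast, can be estimated adaptively in polynomial time.

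## 1. Introduction

Extreme Value Theory (EVT) assesses rare events by extrapolating from the largest observations in a sample. Consider $d$ losses $X^1,\dots,X^d$ and high levels $x_1,\dots,x_d$, exceeded with probabilities $p_1,\dots,p_d$. Under a mild regularity condition,
$$\mathbb P(X^1>x_1\text{ or }\dots\text{ or }X^d>x_d)\simeq l(p_1,\dots,p_d),$$
where $l$ is the STDF. Its usual estimator keeps the $k$ largest of $n$ observations in each coordinate (Huang, 1992; Drees and Huang, 1998). Goix, Sabourin and Clémençon (2015) gave the first finite-sample bound on its uniform error: a term of order $d/\sqrt k$, up to a logarithm, plus a bias depending on $k/n$. Refinements and extensions are due to Lhaut et al. (2022), Clémençon et al. (2023) and Bücher et al. (2026). In these bounds, $k$ is left to the user.

Choosing $k$, or equivalently the threshold, is a central difficulty of EVT; see Belzile and Davison (2026) for a review and Wan and Davis (2019) for the multivariate case. For the univariate tail index, rules that compare estimates across thresholds are nearly optimal (Drees and Kaufmann, 1998; Carpentier and Kim, 2015; Boucheron and Thomas, 2015). The same principle, due to Lepski (1990), applies to the STDF. However, each comparison now involves a supremum over $[0,1]^d$. To our knowledge, it was not known whether some efficient procedure could do as well.

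This paper answers the question. We work with the uniform error, ignore factors polynomial in $d$ and $\log n$, and allow $d\le n^\gamma$ for an arbitrarily small $\gamma>0$.

- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule for $k$ is guaranteed to come within any fixed power of the best bias–variance bound.
- If one-way functions exist, the same holds for every polynomial-time estimator that returns a nonnegative measure which can be sampled. This covers aggregation over thresholds, reweighting of the observations, and generative models.
- Under the respective assumptions, we determine the rates that such procedures can attain when the bias decays like $(k/n)^\rho$ with $\rho$ unknown. The best of them are those of a threshold fixed before seeing the data.

The main idea is to hide the bias at a few of the exponentially many points $\mathbf x\in\{0,1\}^d$. These points encode the good solutions of a hard system of equations. If there are such solutions, only the most extreme observations can be trusted. If there are none, accuracy requires using many more. A successful choice of $k$ thus reveals which case holds. A general estimator could avoid the choice by simulating new observations that resemble the most extreme ones, and we prevent this with digital signatures.

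Several ingredients are borrowed. The hard systems come from Håstad (2001), and our use of them is related to the hardness of learning monomials (Feldman, 2006). The combination of parities and repetitions follows Sahai and Vadhan (2003). Locally checkable signatures were used against private synthetic data by Dwork et al. (2009) and Ullman and Vadhan (2020), and the splitting of wire values into shares follows Ishai et al. (2003). The distinction between evaluating and generating a distribution is due to Kearns et al. (1994). Computational barriers are known for other statistical problems, such as sparse principal component detection (Berthet and Rigollet, 2013) and adaptive robust confidence sets (Diakonikolas et al., 2026). In EVT, the closest result we know is the NP-completeness of recognizing tail dependence matrices (Janßen et al., 2023), which does not concern estimation.

Section 2 sets up the problem and records what is statistically possible. Section 3 develops tools for hiding a bias. The main theorem is stated and proved in Section 4, and Section 5 discusses its scope.

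## 2. Background in extreme value theory and adaptation

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. copies of a vector $\mathbf X\in\mathbb R^d$ with continuous margins $F_j$, where $n\ge3$ and $d\ge2$. Put $U^j=1-F_j(X^j)$ and $\tilde F(\mathbf y)=\mathbb P(\exists j:U^j\le y_j)$. We assume that the STDF
$$l(\mathbf x)=\lim_{t\to0}t^{-1}\tilde F(t\mathbf x)$$
exists. Write $\|f\|=\sup_{[0,1]^d}|f|$. The bias at level $t\in(0,1]$ and its monotone envelope are
$$b(t)=\|t^{-1}\tilde F(t\,\cdot)-l\|,\qquad \bar b(t)=\sup_{u\le t}b(u).$$
We have $b\le d$. Since $l$ is homogeneous, $t\,b(t)=\sup_{[0,t]^d}|\tilde F-l|$ is nondecreasing in $t$.

Let $R_i^j$ be the rank of $U_i^j$ in its column, so that rank one is the most extreme. The empirical STDF is
$$l_{n,k}(\mathbf x)=\frac1k\,\#\{i:\ \exists j,\ R_i^j\le kx_j\}.$$
The best balance between its stochastic error and its bias is
$$\mathrm{opt}_n=\min_{1\le k\le n}\big\{k^{-1/2}+\bar b(k/n)\big\}.$$

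We measure adaptivity in two ways. An estimator $\hat l$ satisfies an *oracle inequality of order $c>0$* if there is a constant $A$ such that, for all $n$, $d$ and all distributions as above,
$$\|\hat l-l\|\le(d\log n)^A\,\mathrm{opt}_n^{\,c}\quad\text{with probability at least }2/3 .$$
It has *exponent $a$ at $\rho$* if there is a constant $A$ such that
$$\|\hat l-l\|\le(Bd\log n)^A\,n^{-a}\quad\text{with probability at least }2/3$$
for all $n$, $d$, $B\ge1$ and all distributions satisfying the second-order condition $b(t)\le Bt^\rho$ for $t\le1/2$. An oracle inequality of order one gives exponent $\rho/(2\rho+1)$ at every $\rho$. This is the optimal rate of Drees and Huang (1998).

Algorithms may be randomized and receive the matrix of ranks. Polynomial time means polynomial in $n$ and $d$. A *threshold rule* returns an integer $\hat k\in\{1,\dots,n\}$, and its estimate is $l_{n,\hat k}$. The following class is much larger.

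**Definition 1.** A *coherent estimator* returns a rational number $K\ge0$ and a Boolean circuit that maps fair random bits to a point $\mathbf Z\in(0,\infty]^d$ with rational or infinite coordinates. Its estimate is
$$\hat l(\mathbf x)=K\,\mathbb P(\exists j:Z^j\le x_j),\qquad \mathbf x\in[0,1]^d,$$
where the probability is over the bits fed to the circuit. For a polynomial-time coherent estimator, $K$ is also required to be polynomially bounded.

A coherent estimator is thus an estimate of the exponent measure that is nonnegative and can be simulated. Neither homogeneity nor exact margins are required. Threshold rules are coherent, with measure $\hat k^{-1}\sum_i\delta_{\mathbf R_i/\hat k}$. So are, up to negligible rounding, nonnegative combinations of the $l_{n,k}$ with data-driven weights.

So is any model $\hat l(\mathbf x)=\mathbb E\max_jx_jW^j$ with a samplable vector $\mathbf W\in[0,K]^d$: take $Z^j=\Xi/W^j$ with $\Xi$ uniform on $(0,K]$. This includes weighted empirical angular measures (Einmahl and Segers, 2009), max-linear models, and neural generators of the angular measure (see Gupta and Deo, 2026).

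The next proposition combines a variant of the bound of Goix et al. (2015) with Lepski's argument. It is the benchmark for our results, and its proof is in the appendix.

**Proposition 2.** *There is an absolute integer $C_0\ge1$ such that, with $e_k=C_0d\lceil\log_2(nd)\rceil/\sqrt k$, the following hold together with probability at least $1-n^{-2}$.*

1. *For all $k\le n$, $\ \|l_{n,k}-\frac nk\tilde F(\frac kn\,\cdot)\|\le e_k$.*
2. *The rule $\hat k=\max\{k:\|l_{n,k}-l_{n,k'}\|\le4e_{k'}\text{ for all }k'\le k\}$ satisfies $\|l_{n,\hat k}-l\|\le9e_1\,\mathrm{opt}_n$.*
3. *If $\hat k(\mathbf x)$ is defined in the same way from the values at $\mathbf x$ alone, then $\sup_{\mathbf x\in[0,1]^d}|l_{n,\hat k(\mathbf x)}(\mathbf x)-l(\mathbf x)|\le9e_1\,\mathrm{opt}_n$.*

*The estimate in 3 can be evaluated at any rational point in polynomial time. The rule in 2 can be computed in time $n^{O(d)}$, and in randomized polynomial time if $\mathrm{NP}\subseteq\mathrm{BPP}$.*

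## 3. Hiding a bias from the comparison of thresholds

Index the coordinates by $\{0\}\cup J$, with $|J|=d-1$. A *pattern* is a subset $G\subseteq J$, to be thought of as the set of coordinates that are extreme together with coordinate $0$. For finite measures $\nu,\nu'$ on patterns, put
$$\nu[S]=\nu\{G:G\cap S=\emptyset\},\qquad D(\nu,\nu')=\max_{S\subseteq J}|\nu[S]-\nu'[S]| .$$
Write $x_G=\max_{j\in G}x_j$, with $x_\emptyset=0$.

### 3.1. Distributions with two regimes

Let $P$ and $Q$ be laws on patterns such that $P(j\in G)=Q(j\in G)$ for every $j$, and let $0<r\le1/2$. Draw $V$ uniformly on $[0,1]$ and toss a fair coin.

- On heads, draw $G$ from $Q$ if $V\le r$ and from $P$ if $V>r$. Put $H=\{0\}\cup G$.
- On tails, draw $G$ from $P$. Put $H=J\setminus G$.

Set $U^j=V/2$ for $j\in H$ and $U^j=(1+V)/2$ for $j\notin H$. Given $V$, each coordinate belongs to $H$ with probability $1/2$, so each $U^j$ is uniform. Denote the law of $\mathbf X=-\mathbf U$ by $\mathcal L(P,Q,r)$.

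Each observation uses one pattern, which we call a *$P$-draw* or a *$Q$-draw*. In a sample of size $n$, the number of $Q$-draws is binomial with mean $nr/2$. If $P$ and $Q$ can be sampled efficiently and $r$ is rational, so can the matrix of ranks. Simulation with fair bits introduces an exponentially small error in total variation, which we ignore.

To a coherent estimate we attach the measure on patterns
$$\hat\nu(\cdot)=K\,\mathbb P\big(Z^0\le1,\ \{j\in J:Z^j\le1\}\in\cdot\,\big).$$

**Lemma 3 (Bias of the two-regime law).** *The law $\mathcal L(P,Q,r)$ has STDF $l(\mathbf x)=\mathbb E_Q\max(x_0,x_G)+\mathbb E_P\,x_{J\setminus G}$, and*
$$b(t)=\Big(1-\frac r{2t}\Big)_+D(P,Q),\qquad 0<t\le1/2. \tag{1}$$
*In particular, $b(t)\ge D(P,Q)/4$ for $r\le t\le1$. Moreover, every coherent estimate satisfies*
$$D(\hat\nu,Q)\le2\,\|\hat l-l\| . \tag{2}$$

**Proof.** Let $\mathbf y\in[0,t]^d$ with $t\le1/2$. Almost surely, some $U^j\le y_j$ if and only if $V\le2y_H$. Let $l$ be the homogeneous function in the statement and put $S_u=\{j\in J:2y_j\ge u\}$. Conditioning on $V=u$ gives
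$$\tilde F(\mathbf y)-l(\mathbf y)=\frac12\int_r^1\mathbb 1\{u>2y_0\}\,\big(Q[S_u]-P[S_u]\big)\,du .$$
The integrand vanishes for $u>2t$. Hence $l$ is the STDF, and the absolute value of the difference is at most $(t-r/2)_+D(P,Q)$. Equality holds at $\mathbf y=t\mathbf 1_S$ for a set $S$ attaining $D(P,Q)$. This proves (1).

It follows that $b\ge D(P,Q)/2$ on $[r,1/2]$. For $t>1/2$, monotonicity of $t\,b(t)$ gives $b(t)\ge b(1/2)/2$. Finally, (2) follows from
$$Q[S]=l(\mathbf 1_{S\cup\{0\}})-l(\mathbf 1_S),\qquad \hat\nu[S]=\hat l(\mathbf 1_{S\cup\{0\}})-\hat l(\mathbf 1_S).\qquad\blacksquare$$

### 3.2. Accurate estimates must be spread out

Suppose that $J$ contains a set $J_0$ of $\lambda$ coordinates such that $G\cap J_0$ is uniformly distributed under $Q$. We call $G\cap J_0$ the *tag* of $G$. The second part of the next lemma adapts the argument of Welch (1974).

**Lemma 4 (Local functions and small supports).** *Let $\nu$ be a finite nonnegative measure on patterns.*

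1. *If $|\phi|\le1$ and $\phi$ depends on at most $s$ coordinates, then $|\int\phi\,d\nu-\int\phi\,dQ|\le3^sD(\nu,Q)$.*
2. *If $s$ is even and $\mathcal T$ is a set of at most $N$ tags, then*
$$\nu(\mathrm{tag}\in\mathcal T)\le\sqrt N\,\big\{(s/\lambda)^{s/4}+3^sD(\nu,Q)\big\}.$$

**Proof.** Suppose that $\phi$ depends on the coordinates in $I$. Möbius inversion gives $\phi(G)=\sum_{S\subseteq I}c_S\mathbb 1\{G\cap S=\emptyset\}$ with $|c_S|\le2^{|S|}$. Thus $\sum_S|c_S|\le3^{|I|}$, which proves the first part.

Let $\chi_j(G)$ be $1$ if $j\in G$ and $-1$ otherwise. For $\mathbf j\in J_0^s$, put $\chi_{\mathbf j}=\chi_{j_1}\cdots\chi_{j_s}$. Then
$$\lambda^{-s}\sum_{\mathbf j}\Big(\int\chi_{\mathbf j}\,d\nu\Big)^2=\iint\Big(\frac1\lambda\sum_{j\in J_0}\chi_j(G)\chi_j(G')\Big)^s d\nu(G)\,d\nu(G') .$$
The integrand is nonnegative, and equals one when the two tags agree. By Cauchy–Schwarz, the integral is at least $\nu(\mathrm{tag}\in\mathcal T)^2/N$.

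With $Q$ in place of $\nu$, the same expression is the $s$-th moment of an average of $\lambda$ independent fair signs. It is therefore at most $(s-1)!!\,\lambda^{-s/2}\le(s/\lambda)^{s/2}$. Apply the first part to each $\chi_{\mathbf j}$, and conclude by the triangle inequality in $L^2$ of the uniform measure on $J_0^s$. $\blacksquare$

### 3.3. Encoding a system of equations

A *system* $\Phi$ is a list of equations $\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}=\sigma$ in unknowns $\alpha_1,\dots,\alpha_v\in\{\pm1\}$. Each equation has three distinct unknowns and a sign $\sigma$. Let $p_\Phi(\alpha)$ be the average of $\sigma\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}$ over the list, and let $\mathrm{val}(\Phi)=\max_\alpha p_\Phi(\alpha)$. We use the following result.

> **(F1)** (Håstad, 2001.) For every $\delta>0$, there is a polynomial-time map from Boolean formulas to systems such that $\mathrm{val}\ge1-\delta$ if the formula is satisfiable, and $\mathrm{val}\le\delta$ otherwise.

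A *block* of $\Phi$ is generated by choosing an equation uniformly, together with independent fair signs $\zeta_1,\zeta_2,\zeta_3$. The block and its sign are
$$g=\{(i_1,\zeta_1),(i_2,\zeta_2),(i_3,\zeta_3)\}\subset\{1,\dots,v\}\times\{\pm1\},\qquad \xi=\sigma\zeta_1\zeta_2\zeta_3 .$$
Note that $\xi$ is a fair sign.

A *positive row* of length $h\ge2$ consists of $h$ independent blocks, placed on disjoint sets of coordinates and conditioned on $\xi_1\cdots\xi_h=1$. A *negative row* is conditioned on $\xi_1\cdots\xi_h=-1$. Each single block has the same law in both kinds of row.

**Lemma 5 (Blocks and rows).**

1. *For every $S$, $\ |\mathbb E[\xi\mathbb 1\{g\cap S=\emptyset\}]|\le\mathrm{val}(\Phi)/8$. For some $S$, the expectation equals $\mathrm{val}(\Phi)/8$.*
2. *If the pairs $(\xi_i,\mathbb 1_{E_i})$, $i\le h$, are independent and the $\xi_i$ are fair signs, then*
$$\mathbb P\Big(\bigcap_iE_i\,\Big|\prod_i\xi_i=1\Big)-\mathbb P\Big(\bigcap_iE_i\,\Big|\prod_i\xi_i=-1\Big)=2\prod_i\mathbb E[\xi_i\mathbb 1_{E_i}].$$

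*Consequently, the laws of positive and negative rows are at distance $D=2(\mathrm{val}(\Phi)/8)^h$.*

**Proof.** Put $\alpha_i^S=\mathbb 1\{(i,1)\notin S\}-\mathbb 1\{(i,-1)\notin S\}$. Averaging over the three signs gives $\mathbb E[\xi\mathbb 1\{g\cap S=\emptyset\}]=p_\Phi(\alpha^S)/8$. The polynomial $p_\Phi$ is multilinear and odd, so $|p_\Phi|\le\mathrm{val}(\Phi)$ on $[-1,1]^v$. If $\alpha^*$ maximizes $p_\Phi$, the set $S=\{(i,-\alpha_i^*):i\le v\}$ has $\alpha^S=\alpha^*$.

The second part follows from $\mathbb 1\{\prod_i\xi_i=\pm1\}=(1\pm\prod_i\xi_i)/2$ and independence. $\blacksquare$

## 4. A barrier to adaptation for the STDF

We can now state the main result.

**Theorem 6.** *Consider either*

- *(a) a polynomial-time threshold rule, assuming that $\mathrm{NP}\not\subseteq\mathrm{BPP}$; or*
- *(b) a polynomial-time coherent estimator, assuming that one-way functions exist.*

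*Then the following hold.*

1. *The procedure satisfies no oracle inequality of any order $c>0$.*
2. *If it has exponent $a(\rho)>0$ at each $\rho$ in a nonempty set $\mathcal R\subseteq(0,\infty)$, there is a single $\kappa\in(0,1)$ such that*
$$a(\rho)\le\min\{\kappa/2,\ \rho(1-\kappa)\}\qquad\text{for all }\rho\in\mathcal R. \tag{3}$$

*Both conclusions remain true if the guarantees are required only for $d\le n^\gamma$, for any fixed $\gamma>0$.*

The bound (3) is sharp. By Proposition 2, its right-hand side is the exponent of $l_{n,k}$ with the deterministic choice $k=\lceil n^\kappa\rceil$. It equals $\rho/(2\rho+1)$ only when $\kappa=2\rho/(2\rho+1)$. An efficient procedure of type (a) or (b) therefore attains the optimal exponent for at most one value of $\rho$, whereas Lepski's rule attains it for all of them.

The assumption in (a) is also necessary. Proposition 2 and Theorem 6 together show that a polynomial-time threshold rule with an oracle inequality exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.

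**Remark 7** (THREE REQUIREMENTS). One would like an estimator to be adaptive, coherent and efficient. Any two of these are available. Lepski's rule is adaptive and coherent, its pointwise version is adaptive and efficient, and a fixed $k$ is coherent and efficient. If one-way functions exist, no estimator has all three properties.

**Remark 8** (KNOWN MARGINS). The reductions below can supply the $U_i^j$ themselves, to polynomially many bits. The barrier thus persists when the margins are known.

Theorem 6 follows from a statement about two classes of distributions. Given $n$, $\kappa$ and $u>0$, let $\mathcal B(u)$ be the class of distributions such that
$$b(t)=0\ \text{ for }t\le n^{\kappa-1}/2,\qquad b(t)\le n^{-u}\ \text{ for }t\le1/2 .$$

**Proposition 9.** *Let $\kappa\in(0,1)$ be rational, $0<\beta<a_1$, $a_2>\kappa/2$ and $\eta,\gamma,A>0$. Put $\varepsilon_i=(d\log n)^An^{-a_i}$. In setting (a) or (b), the following cannot both hold for all large $n$ and all $d\le n^\gamma$:*

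- *(H1) for every distribution in $\mathcal B(\beta)$, $\ \|\hat l-l\|\le\varepsilon_1$ with probability at least $2/3$;*
- *(H2) for every distribution in $\mathcal B(\eta)$, $\ \|\hat l-l\|\le\varepsilon_2$ with probability at least $2/3$.*

Condition (H1) asks for an error below the bias of a low threshold. Condition (H2) asks for an error below the noise of a high one.

**Proof of Theorem 6 from Proposition 9.** Suppose that an oracle inequality of order $c$ holds, and take a rational $\kappa\in(0,\min(c,1))$. For large $n$, the choice $k=\lfloor n^\kappa/2\rfloor$ gives $\mathrm{opt}_n\le2n^{-\kappa/2}$ on every class $\mathcal B(u)$. The choice $k=\lfloor n/2\rfloor$ gives $\mathrm{opt}_n\le3n^{-1/2}$ on $\mathcal B(1/2)$. After increasing $A$, conditions (H1) and (H2) hold with $a_1=c\kappa/2$, $\beta=a_1/2$, $a_2=c/2$ and $\eta=1/2$. This contradiction proves the first conclusion.

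For the second, we claim that
$$2a(\rho_2)+a(\rho_1)/\rho_1\le1\qquad\text{for all }\rho_1,\rho_2\in\mathcal R. \tag{4}$$
Suppose not, and write $a_i=a(\rho_i)$. Choose a rational $\kappa\in(0,1)$ with $1-a_1/\rho_1<\kappa<2a_2$. Then choose $\beta\in(\rho_1(1-\kappa),a_1)$ and put $\eta=\rho_2$. For large $n$, the members of $\mathcal B(\beta)$ satisfy $b(t)\le t^{\rho_1}$ on $(0,1/2]$, and those of $\mathcal B(\eta)$ satisfy $b(t)\le t^{\rho_2}$ there. Thus (H1) and (H2) hold, a contradiction.

Finally, (4) implies (3) with $\kappa=2\sup_{\mathcal R}a(\rho)$, and this number lies in $(0,1)$. $\blacksquare$

It remains to prove Proposition 9. Assume (H1) and (H2), and fix rationals $\beta'$ and $\beta''$ with $\beta<\beta'<\beta''<a_1$. Increasing $\eta$ and decreasing $\gamma$ only weaken the assumptions. We may therefore take $\eta\ge\beta'$ and $\gamma$ rational with
$$(A+3)\gamma<\min\{a_1-\beta'',\ a_2-\kappa/2,\ 1/2\}.$$
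For $d\le n^\gamma$, this gives
$$\varepsilon_1=o(n^{-\beta''-2\gamma}),\qquad \varepsilon_2=o(n^{-\kappa/2-2\gamma}). \tag{5}$$

In both reductions, tags have $\lambda$ coordinates, $n=\lambda^w$ for a large constant integer $w$, and $r=\lceil n^\kappa\rceil/n$. Asymptotic statements refer to $\lambda\to\infty$. By (1), the law $\mathcal L(P,Q,r)$ belongs to $\mathcal B(u)$ whenever $D(P,Q)\le n^{-u}$.

Take $s=4w+2$, so that $(s/\lambda)^{s/4}\le1/n$ for large $\lambda$. Lemma 4 and (2) show that, for every coherent estimate and every set $\mathcal T$ of at most $N$ tags,
$$\hat\nu(\mathrm{tag}\in\mathcal T)\le\sqrt N\,\big(n^{-1}+2\cdot3^s\,\|\hat l-l\|\big). \tag{6}$$

### 4.1. Threshold rules

Put $h=\lceil\beta'\log_8n\rceil$. Choose a constant $\delta>0$ so small that, for large $n$,
$$2\big((1-\delta)/8\big)^h\ge n^{-\beta''},\qquad 2(\delta/8)^h\le n^{-\eta}.$$
Given a formula, let $\Phi$ be its image under (F1). Let $\lambda$ be the length of $\Phi$, increased to a large constant if necessary.

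Under $Q$, a pattern consists of a uniform tag and an independent positive row of length $h$. Under $P$, the row is negative. The two laws have the same one-dimensional margins. For $w\ge2/\gamma$, the dimension satisfies $d=1+\lambda+2vh\le\lambda^2\le n^\gamma$. By Lemma 5,
$$D(P,Q)=2(\mathrm{val}(\Phi)/8)^h .$$
Draw a sample from $\mathcal L(P,Q,r)$, run the rule, and declare the formula satisfiable if $\hat k<nr$.

The measure $\hat\nu$ attached to $l_{n,k}$ has total mass one and charges at most $k$ tags. By (6), for every sample and every $k$,
$$\|l_{n,k}-l\|\ge\tfrac14\,3^{-s}\,k^{-1/2}. \tag{7}$$

*Unsatisfiable formulas.* Here $D(P,Q)\le n^{-\eta}$, so (H2) applies. With probability at least $2/3$, inequalities (7) and (5) give $\hat k\ge(4\cdot3^s\varepsilon_2)^{-2}>nr$.

*Satisfiable formulas.* Here $n^{-\beta''}\le D(P,Q)\le2n^{-\beta'}\le n^{-\beta}$, so (H1) applies. On the event of Proposition 2, Lemma 3 and (7) show that every $k\ge nr$ satisfies
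$$\tfrac14n^{-\beta''}\le b(k/n)\le\|l_{n,k}-l\|+e_k\le(1+4\cdot3^se_1)\,\|l_{n,k}-l\| .$$
Since $e_1=O(n^\gamma\log n)$, (5) implies that every such $k$ has error larger than $\varepsilon_1$. Hence $\hat k<nr$ with probability at least $2/3-n^{-2}$.

The procedure decides satisfiability in randomized polynomial time with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which proves Proposition 9 in setting (a). $\blacksquare$

### 4.2. Coherent estimators

We use two consequences of the existence of one-way functions. A quantity is *negligible* if it is $o(\lambda^{-C})$ for every $C$.

> **(F2)** (Håstad et al., 1999.) There is a polynomial-time map $\mathsf{prg}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform input cannot be distinguished from a uniform string, in randomized polynomial time, with non-negligible advantage.
>
> **(F3)** (Rompel, 1990; Goldreich, 2004, Section 6.4.) There is a polynomial-time signature scheme with stateless signing and deterministic verification, in which honest signatures are always accepted. A randomized polynomial-time algorithm, given the verification key and a signing oracle, produces a valid signature of an unqueried message with only negligible probability.

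The argument of Section 4.1 needs three additions. Signatures prevent the estimator from inventing patterns. Repeated rows prevent it from imitating $Q$ by reweighting $P$-draws. Labels reduce the bias to $n^{-\beta}$ without revealing which observations cause it.

**Parameters.** Put
$$\theta=\gamma/11,\qquad h=\lceil\theta\log_2n\rceil,\qquad m=2^{10h},\qquad \Gamma=16^{-h},\qquad T=2^{\lceil\beta'\log_2n\rceil}.$$
For large $n$, we have $\Gamma\ge n^{-\gamma}$ and $m\Gamma^2\ge n^{2\theta}$. Choose a constant $\delta\le1/2$ such that $2m\delta^h\le n^{-\eta}$ for large $n$. Then choose a constant integer $q\ge2$ with $2^{1-q}\le\delta$.

Membership in the range of $\mathsf{prg}$ is an NP property. By the Cook–Levin theorem and (F1), a string $z\in\{0,1\}^{2\lambda}$ can be mapped in polynomial time to a system $\Phi_z$, with $\mathrm{val}(\Phi_z)\ge1-\delta$ if $z$ is in the range and $\mathrm{val}(\Phi_z)\le\delta$ otherwise. We pad these systems to have the same number $v$ of unknowns.

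**Patterns.** Fix a key pair with security parameter $\lambda$, and strings $z_\omega$ indexed by the $T$ *labels* $\omega\in\{0,1\}^{\log_2T}$. A pattern under $Q$ is generated as follows.

1. Draw a uniform tag and an independent uniform label $\omega$. Store the label as the subset $\{(i,\omega_i)\}$ of $\{1,\dots,\log_2T\}\times\{0,1\}$.
2. Draw $m$ independent positive rows of length $h$ from $\Phi_{z_\omega}$, on disjoint coordinates. The tag, the stored label and these $mh$ blocks form the *visible part* of the pattern.
3. For each block, sign with fresh randomness the message made of the tag, the stored label, the position of the block and the block itself. Apart from the position, the bits of this message are coordinates of the pattern.
4. Evaluate a verification circuit of fan-in two on the message and its signature, padded to a fixed length. The signature bits and all gate values form the *certificate* of the block.
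5. Store each certificate bit on $q$ new coordinates, its *shares*. They are drawn uniformly subject to their sum modulo two being that bit, independently for different bits.

The law $P$ is defined in the same way with negative rows. A single coordinate involves at most one block, so $P$ and $Q$ have the same one-dimensional margins.

For large $\lambda$, a block and its shares occupy at most $\lambda^C$ coordinates, where $C$ does not depend on $w$. Hence $d=O(n^{10\theta}\lambda^C\log n)$, and taking $w>C/\theta$ ensures that $d\le n^\gamma$.

**Lemma 10 (The certificates do not create a bias).** *If no $z_\omega$ is in the range of $\mathsf{prg}$, then $D(P,Q)\le n^{-\eta}$. If at most one is, then $D(P,Q)\le n^{-\beta}$.*

**Proof.** Fix $S$. Condition on the tag and on a label $\omega$ such that $z_\omega$ is outside the range. For one block, before conditioning on the product of signs, let $E$ be the event that the block and its shares are disjoint from $S$.

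If $S$ contains all $q$ shares of some certificate bit, then $\mathbb P(E)\le2^{1-q}\le\delta$. Otherwise, the shares lying in $S$ are independent fair bits, independent of the block and its sign, and the first part of Lemma 5 applies. In both cases, $|\mathbb E[\xi\mathbb 1_E]|\le\delta$.

By the second part of Lemma 5, the probability that a row and its shares are disjoint from $S$ differs by at most $2\delta^h$ between $P$ and $Q$. The rows are conditionally independent. The conditional probabilities that the whole pattern is disjoint from $S$ therefore differ by at most $2m\delta^h\le n^{-\eta}$.

Averaging over the tag and the label proves the first assertion. One exceptional label adds at most $1/T$, and $1/T+n^{-\eta}\le2n^{-\beta'}\le n^{-\beta}$. $\blacksquare$

**A test against $\mathsf{prg}$.** Given a string $z$, draw a uniform label $\omega^*$ and set $z_{\omega^*}=z$. Draw the other strings uniformly and independently, and generate a key pair. Sample $n$ observations from $\mathcal L(P,Q,r)$ and run the estimator. Let $\mathcal T$ be the set of tags of the $Q$-draws, and put
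$$M=\hat\nu\big(\mathrm{tag}\in\mathcal T,\ \text{stored label}=\omega^*\big).$$
Since $K$, $T$ and $1/\Gamma$ are polynomially bounded, we can estimate $M$ within $\Gamma/(10T)$, with probability $1-o(1)$, by running the returned circuit polynomially many times. The test accepts if this estimate is at least $\Gamma/(4T)$. It runs in time polynomial in $\lambda$.

**Lemma 11 (Uniform input).** *If $z$ is uniform, the test accepts with probability at most $1/3+o(1)$.*

**Proof.** With probability at least $1-T2^{-\lambda}$, no $z_\omega$ is in the range, and then (H2) applies by Lemma 10. Also, $|\mathcal T|\le nr$ with probability $1-o(1)$. By (5) and (6), with probability at least $2/3-o(1)$,
$$\hat\nu(\mathrm{tag}\in\mathcal T)\le\sqrt{nr}\,\big(n^{-1}+2\cdot3^s\varepsilon_2\big)=o(\Gamma).$$
All the strings are now i.i.d., so $\omega^*$ is independent of $(\hat\nu,\mathcal T)$. Hence
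$$\mathbb E[M\mid\hat\nu,\mathcal T]\le\hat\nu(\mathrm{tag}\in\mathcal T)/T .$$
By Markov's inequality, $M<\Gamma/(10T)$ with probability at least $2/3-o(1)$. The test then rejects, unless the estimation of $M$ fails. $\blacksquare$

Now let $z$ be the value of $\mathsf{prg}$ at a uniform input. The other strings are outside the range with probability $1-o(1)$, so (H1) applies by Lemma 10. By (2), the event
$$\mathcal E=\{D(\hat\nu,Q)\le2\varepsilon_1\}$$
has probability at least $2/3-o(1)$. Moreover, (5) gives
$$d\,\varepsilon_1=o(\Gamma/T). \tag{8}$$
Call a pattern a *copy* if its visible part equals that of one of the $n$ draws.

**Lemma 12 (The estimate consists of copies).** *On $\mathcal E$, apart from an event of probability $o(1)$, the patterns that are not copies have $\hat\nu$-mass at most $\Gamma/(3T)$.*

**Proof.** In any pattern, decode each certificate bit as the parity of its shares. Check that every gate is computed correctly and that every verification circuit outputs one. There are at most $d$ checks. Each depends on at most $3q$ coordinates and holds $Q$-almost surely. On $\mathcal E$, the first part of Lemma 4 and (8) bound the mass of the patterns failing some check by
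$$2d\,3^{3q}\varepsilon_1=o(\Gamma/T).$$

The $n$ draws have distinct tags with probability at least $1-n^22^{-\lambda}$. Assume this, and consider a pattern that passes every check. It contains valid signatures of its $mh$ messages. If all these messages were signed during the experiment, they were signed for the unique draw having that tag, and the pattern is a copy. A pattern that passes every check and is not a copy therefore contains a forgery.

Let $\pi_\lambda$ be the probability that the tags are distinct and that such patterns have mass at least $\Gamma/(4T)$. A forger can simulate the experiment with the signing oracle, run the returned circuit once, and output any forgery it finds. It succeeds with probability at least $\pi_\lambda\Gamma/(4TK_{\max})$, where $K_{\max}$ is the polynomial bound on $K$. By (F3), $\pi_\lambda\to0$. $\blacksquare$

**Lemma 13 (Pseudorandom input).** *If $z$ is the value of $\mathsf{prg}$ at a uniform input, the test accepts with probability at least $2/3-o(1)$.*

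**Proof.** For $i\le m$, let $S_i$ be the union, over the blocks of row $i$, of the maximizing set of Lemma 5 for $\Phi_z$. Define
$$\phi(G)=\frac1m\sum_{i=1}^m\mathbb 1\{G\cap S_i=\emptyset\}.$$
Let $\mu_P$ and $\mu_Q$ be the means of $\phi$ under $P$ and $Q$, given the label $\omega^*$. By Lemma 5,
$$\mu_Q-\mu_P=2(\mathrm{val}(\Phi_z)/8)^h\ge2\Gamma .$$
Given the label, the rows are independent. Hoeffding's inequality shows that, with probability at least $1-ne^{-2m\Gamma^2}=1-o(1)$, every $P$-draw with label $\omega^*$ satisfies
$$\phi\le\mu_P+\Gamma. \tag{9}$$

Let $S_0=\{(i,1-\omega_i^*):i\le\log_2T\}$. A draw is disjoint from $S_0$ exactly when its label is $\omega^*$. Put
$$\psi(G)=\mathbb 1\{G\cap S_0=\emptyset\}\,\big(\phi(G)-\mu_P-\Gamma\big).$$
Then $\int\psi\,dQ\ge\Gamma/T$. For every finite measure $\nu$,
$$\int\psi\,d\nu=\frac1m\sum_{i=1}^m\nu[S_0\cup S_i]-(\mu_P+\Gamma)\,\nu[S_0],$$
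where $0\le\mu_P+\Gamma\le1$. On $\mathcal E$, it follows that
$$\int\psi\,d\hat\nu\ge\Gamma/T-4\varepsilon_1 .$$

The function $\psi$ depends only on the visible part and is at most one. By (9), it is nonpositive on copies of $P$-draws. It vanishes on copies of $Q$-draws whose label is not $\omega^*$. The remaining copies are counted in $M$. Since $\hat\nu$ is nonnegative, Lemma 12 gives
$$\int\psi\,d\hat\nu\le M+\Gamma/(3T).$$
By (8), we conclude that $M\ge\Gamma/(2T)$ with probability at least $2/3-o(1)$. The test then accepts, unless the estimation of $M$ fails. $\blacksquare$

By Lemmas 11 and 13, the test distinguishes the output of $\mathsf{prg}$ from a uniform string with advantage at least $1/3-o(1)$. This contradicts (F2). Proposition 9 holds in setting (b), and the proof of Theorem 6 is complete. $\blacksquare$

## 5. Discussion

The balance between bias and variance in the non-asymptotic bound for the empirical STDF can be found from the data. Under standard complexity assumptions, it cannot be found efficiently in high dimension if the output has to be a single threshold or a model of the tail that can be simulated. For worst-case rates, looking at the data then brings no gain over fixing $k$ in advance.

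The scope of the result should be kept in mind. The hard distributions are built for the reductions, and we do not claim that they resemble financial or environmental data. The theorem shows that a guarantee for an efficient adaptive method must use more than the size of the bias. It may use structure in the distribution, a small dimension, or a weaker loss. For example, if only margins of a fixed order matter, the comparisons in Proposition 2 take polynomial time.

Two questions remain open. Our proof uses the nonnegativity of the estimated measure, so it does not cover estimators given by signed measures, such as the bias corrections of Fougères et al. (2015). We also do not know whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is enough for all coherent estimators, as it is for threshold rules.

## Appendix A. Proof of Proposition 2

**The deviation bound.** For $\mathbf m\in\{0,\dots,n\}^d$, put
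$$N(\mathbf m)=\#\{i:\exists j,\ U_i^j\le m_j/n\},\qquad N_j(m_j)=\#\{i:U_i^j\le m_j/n\}.$$
These counts are binomial, with means $n\tilde F(\mathbf m/n)\le d\|\mathbf m\|_\infty$ and $m_j$.

By Bernstein's inequality, a binomial variable with mean $\mu$ deviates from it by more than $\sqrt{2\mu u}+u$ with probability at most $2e^{-u}$. Use $u=\log(4n^2(n+1)^d)$ for the counts $N(\mathbf m)$ and $u=\log(4n^2d(n+1))$ for the marginal counts. By a union bound, with probability at least $1-n^{-2}$, every $k\le n$ and every $\mathbf m$ with $\|\mathbf m\|_\infty\le k$ satisfy
$$|N(\mathbf m)-n\tilde F(\mathbf m/n)|+\sum_j|N_j(m_j)-m_j|\le Cd\sqrt k\,\log(nd),$$
where $C$ is an absolute constant.

Take $m_j=\lfloor kx_j\rfloor$. For each $j$, the sets $\{i:R_i^j\le m_j\}$ and $\{i:U_i^j\le m_j/n\}$ are nested. Hence
$$|k\,l_{n,k}(\mathbf x)-N(\mathbf m)|\le\sum_j|N_j(m_j)-m_j| .$$
Uniformity of the margins gives $n|\tilde F(\mathbf m/n)-\tilde F(k\mathbf x/n)|\le d$. Dividing by $k$ proves the first assertion.

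**Lepski's rule.** Work on the same event. Let $k^*$ be the largest $k$ with $\bar b(k/n)\le e_k$; it exists because $\bar b\le d\le e_1$. Every $k\le k^*$ satisfies $\|l_{n,k}-l\|\le2e_k$. Therefore $\hat k\ge k^*$, and
$$\|l_{n,\hat k}-l\|\le\|l_{n,\hat k}-l_{n,k^*}\|+\|l_{n,k^*}-l\|\le6e_{k^*}.$$
For $k\le k^*$, we have $e_k\ge e_{k^*}$. For $k>k^*$, we have
$$\bar b(k/n)\ge\bar b\big((k^*+1)/n\big)>e_{k^*+1}\ge e_{k^*}/\sqrt2 .$$
Thus
$$e_{k^*}\le\sqrt2\,\min_k\{e_k+\bar b(k/n)\}\le\sqrt2\,e_1\,\mathrm{opt}_n,$$
which proves the second assertion. The same argument applies at each $\mathbf x$, with the same event and the same $k^*$, and proves the third.

**Computation.** The pointwise rule needs only the $n$ values $l_{n,k}(\mathbf x)$. For the uniform rule, the supremum $\|l_{n,k}-l_{n,k'}\|$ is attained at a point whose coordinates are multiples of $1/(kk')$. It can thus be computed in time $n^{O(d)}$, and deciding whether it exceeds $4e_{k'}$ is a problem in NP. If $\mathrm{NP}\subseteq\mathrm{BPP}$, the at most $n^2$ comparisons can all be made in randomized polynomial time, with total error probability at most $n^{-2}$. $\blacksquare$
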